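\documentclass[11pt]{article}
\usepackage{graphicx,latexsym,amsmath,amssymb}
\newcommand{\xvec}{{\bf x}}
\newcommand{\lnon}{\overline}
\newcommand{\qed}{\hfill$\Box$\bigskip}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\begin{document}

\title{On the Best Case Number of Control Nodes in Canalyzing Boolean Networks with Degree Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper determines, up to absolute constant factors, the smallest fraction of nodes from which a large canalyzing or nested canalyzing Boolean network (BN) with indegree and outdegree $k$ can be controlled. For nested canalyzing functions the fraction is $\Theta(1/k^{2})$, whereas the best previous construction used a fraction $1/k$. For arbitrary canalyzing functions it is $\Theta(\log^{2}k/k^{3})$. More generally, for functions of canalyzing depth at least $r$ it is $O(r\log^{2}(2k/r)/k^{3})$. This order is optimal when $r\leq k/\log^{2}k$ or $r=\Omega(k)$, and is within a factor $O((\log\log k)^{2})$ of optimal otherwise. The lower bounds hold for every network size and put no limit on the control time. The upper bounds hold for each fixed $k$ as the number of nodes tends to infinity.

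{\bf Keywords:} Boolean networks, controllability, minimum control node set, canalyzing depth.
\end{abstract}

\section{Introduction}
A Boolean network (BN) describes a gene regulatory system by giving each gene a binary state and a Boolean update function \cite{kauffman69}. The functions in biological models are far from arbitrary. They are usually \emph{canalyzing}, meaning that one value of one input decides the output \cite{harris02}. Most are even \emph{nested canalyzing} (NC), meaning that the inputs have this property one after another \cite{kauffman03,kadelka}. The canalyzing depth \cite{layne12,he16} interpolates between these two notions.

A basic question in control theory is how many nodes must be manipulated to drive a BN from every state to every other state. Weiss et al.\ \cite{weiss18} studied it for conjunctive BNs. Sun, Ching and Akutsu \cite{sun25} asked how the answer depends on the type of function when each of the $n$ nodes has indegree and outdegree $k$. They distinguished \emph{general lower bounds}, which hold for all BNs of a type, from \emph{best case upper bounds}, which are attained by some BN of that type. For AND functions they found that the best case is essentially $\frac{k-1}{2k-1}n$. For XOR functions and for certain threshold functions, Fok et al.\ \cite{fok25} constructed arbitrarily large BNs with at most $k$ control nodes. Recently, Fok, Wong and Ching \cite{fok26} reduced the best case problem to a question on surjective Boolean maps and proved a lower bound linear in $n$ for majority functions.

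However, the case closest to biology has remained open. For NC functions, a construction with $n/k$ control nodes is given in \cite{sun25}, together with simulations suggesting that it is not optimal. None of these papers gives a general lower bound for NC functions. One difficulty is that an NC function can be very close to a single literal: its probability of being 1 can differ from $\frac12$ by only $2^{-k}$. Arguments based on this bias give exponentially small fractions, as does the entropy bound for observation nodes in \cite{sun24}.

In this paper, we show that the best case fraction is of order $1/k^{2}$ for NC functions and of order $\log^{2}k/k^{3}$ for canalyzing functions. Thus a single canalyzing input at each node, however small the resulting bias, forces an inverse polynomial fraction of the nodes to be controlled. We also give bounds for every intermediate depth. Table \ref{table} lists the results, and Section \ref{sec:conclusion} discusses them.

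\begin{table}[ht]
\centering
\caption{Summary of results for $k\geq2$ and $1\leq r\leq k$. Here C$_r$ means canalyzing depth at least $r$, $c>0$ is an absolute constant, and $o(n)$ refers to $n\to\infty$ with $k$ fixed.}
\label{table}
\renewcommand{\arraystretch}{1.5}
\resizebox{\linewidth}{!}{
\begin{tabular}{|l|c|c|c|}
\hline
& Type & Control node set & Characteristic\\ \hline
Theorem \ref{thm:nc-upper} & $k$-$k$-NC-BN ($k\geq6$) & $\frac{n}{\lfloor (k-1)^2/4\rfloor+1}+o(n)$ & Best case upper bound\\ \hline
Theorem \ref{thm:nc-lower} & $k$-$k$-NC-BN & $\frac{n}{2.71k^2+1.71k+1}$ & General lower bound\\ \hline
Theorem \ref{thm:r-upper} & $k$-$k$-C$_r$-BN & $\frac{1600\,r\log^2(2k/r)}{k^3}n+o(n)$ & Best case upper bound\\ \hline
Proposition \ref{prop:r-basic} & $k$-$k$-C$_r$-BN & $\frac{r}{7k^3}n$ & General lower bound\\ \hline
Theorem \ref{thm:r-lower} & $k$-$k$-C$_r$-BN ($r\leq k/\log^2k$) & $\frac{c\,r\log^2(2k/r)}{k^3}n$ & General lower bound\\ \hline
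\end{tabular}}
\end{table}

\section{Problem Definition}
We use the model of \cite{sun25}. A BN has nodes $V=\{x_1,\ldots,x_n\}$ and state $\xvec(t)\in\{0,1\}^n$. Given $U\subseteq V$, it evolves by
\begin{eqnarray*}
x_i(t+1)&=&f_i(\xvec(t)),\quad x_i\notin U,\\
x_i(t+1)&=&u_i(t)\oplus f_i(\xvec(t)),\quad x_i\in U,
\end{eqnarray*}
where the signals $u_i(t)\in\{0,1\}$ are chosen freely. The set $U$ is a \emph{control node set} if every state can be driven to every state in finitely many steps.

A function \emph{reads} a variable if its value really depends on that variable. The indegree of $x_i$ is the number of variables read by $f_i$, and its outdegree is the number of functions reading $x_i$. Self-loops are allowed. Logarithms are to base 2.

Following \cite{he16}, a function $f$ is \emph{$r$-canalyzing} (has canalyzing depth at least $r$) if it can be evaluated by a list of $r$ \emph{tests} on distinct variables,
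\[
\text{if }\xi_1=a_1\text{ then }b_1,\ \text{ else }\ldots,\ \text{ else if }\xi_r=a_r\text{ then }b_r,\ \text{ else }g,
\]
where $g\not\equiv b_r$ is a function of the other variables. Then $f$ reads each $\xi_j$. The $j$th test is \emph{triggered} when $\xi_j=a_j$. A canalyzing function is a 1-canalyzing function, and an NC function is one that has a list containing all the variables it reads.

For $k\geq2$ and $1\leq r\leq k$, a \emph{$k$-$k$-C$_r$-BN} is a BN in which all indegrees and outdegrees equal $k$ and all functions are $r$-canalyzing. For $r=k$ this is the $k$-$k$-NC-BN of \cite{sun25}.

\bigskip\noindent
{\bf Problem: Best case control}\\
For $n\geq k$, determine the smallest size $\nu(n,k,r)$ of a control node set of an $n$-node $k$-$k$-C$_r$-BN.
\bigskip

We first remove time from the problem. A \emph{surjective system} is a family $(f_j)_{j\in J}$ of Boolean functions on a nonempty set $X$ of variables that maps $\{0,1\}^X$ onto $\{0,1\}^J$. The elements of $\{0,1\}^J$ are called \emph{targets}, and $\Delta=|X|-|J|\geq0$ is the \emph{excess}. A \emph{$(k,r)$-system} is a surjective system in which each function is $r$-canalyzing and reads exactly $k$ variables, and each variable is read by at most $k$ functions. Let $\gamma(k,r)$ be the infimum of $\Delta/|X|$ over all $(k,r)$-systems.

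The next proposition is essentially due to Fok, Wong and Ching \cite[Theorems 4.2, 4.3 and 4.6]{fok26}. We include a proof that covers all $n$ and completes the degrees.

\begin{proposition}\label{prop:static}
If $U$ is a control node set of a BN, then the functions of the nodes outside $U$ form a surjective system on $V$ with excess $|U|$. Moreover, $\nu(n,k,r)\geq\gamma(k,r)n$ for all $n\geq k$, and $\nu(n,k,r)/n\to\gamma(k,r)$ as $n\to\infty$.
\end{proposition}
(Proof)
Each state can be reached from a different state, so it has a predecessor. This proves the first statement and the inequality.

Conversely, fix a $(k,r)$-system and a large $n$. Among the $n$ nodes choose $T=\lfloor (n-k)/|X|\rfloor$ disjoint copies $V_1,\ldots,V_T$ of $X$. For $s\geq2$, give $|J|$ nodes of $V_s$ the functions $f_j$, applied to $V_{s-1}$. Let $U$ consist of all other nodes. Then $k\leq|U|\leq\Delta T+2|X|+k$.

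The total missing outdegree is $k|U|$. Write each node down as many times as its missing outdegree, with equal entries consecutive, and deal the entries cyclically to the nodes of $U$. Since $|U|\geq k$, each node of $U$ receives $k$ distinct inputs. Give it their AND. We obtain a $k$-$k$-C$_r$-BN.

To reach a given state at time $T$, treat each $s$ as follows. Prescribe the required values of $V_s$ at time $T$. For $V_{s-1}$ at time $T-1$, prescribe a preimage of the values on $V_s\setminus U$. Continue down to $V_1$ at time $T-s+1\geq1$. Different values of $s$ use different pairs of a layer and a time. The nodes of $U\supseteq V_1$ can take any values at positive times, so all prescriptions can be met.
\qed

The following lemma lets us use functions with fewer than $k$ inputs in constructions.

\begin{lemma}\label{lem:pad}
Consider a surjective system in which each function reads at most $k$ variables and each variable is read by at most $k$ functions. Let $\Omega\subseteq\{0,1\}^X$ contain a preimage of every target. Suppose that each function $f$ has
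\begin{itemize}
\item a list of tests that has length at least $r$ or contains all variables of $f$, and
\item an assignment $\omega_f$ to its variables that triggers none of these tests and occurs in no member of $\Omega$.
\end{itemize}
Then $\gamma(k,r)\leq\Delta/|X|$.
\end{lemma}
(Proof)
For each $f$ that reads $k-p$ variables with $p\geq1$, choose $\eta_1,\ldots,\eta_p\in X$, with repetitions allowed. Since $|J|\leq|X|$, we can do this so that the old and new uses of each variable number at most $k$.

Take $k$ disjoint copies of the system, indexed modulo $k$. In copy $i$, replace $f$ by
\[
f\oplus\big([\text{the variables of $f$ equal }\omega_f]\land\eta_1\land\cdots\land\eta_p\big),
\]
where $\eta_j$ is taken from copy $i+j$. As $p<k$, the new function reads exactly $k$ variables, and each variable is read at most $k$ times. The old tests remain valid because $\omega_f$ triggers none of them. If they contain all variables of $f$, then adding tests on $\eta_1,\ldots,\eta_p$ shows that the new function is NC. In both cases it is $r$-canalyzing. The new and old functions agree on $\Omega^k$, so we have a $(k,r)$-system with the same ratio $\Delta/|X|$.
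\qed

\section{Boolean networks consisting of nested canalyzing functions}\label{sec:nc}
We begin with the best case upper bound. The idea is to make most functions copy a variable except on a rare event, and to make these events mutually exclusive between groups. One extra variable can then serve all groups.

A \emph{cell} with parameters $s,m\geq2$, $\ell\geq0$ and $q\geq1$ has variables
\[
v_{c,\alpha},\quad w_{c,\beta},\quad z=(z_1,\ldots,z_q)\qquad(c\in\mathbb Z_s,\ \alpha\in\mathbb Z_m,\ 0\leq\beta\leq\ell).
\]
Let
\[
R_c=\bigwedge_{\alpha}v_{c,\alpha},\qquad
C_{c,\alpha}=R_c\land\bigwedge_{c'\neq c}\lnon{v_{c',\alpha}}\land\bigwedge_{\beta=0}^{\ell}w_{c,\beta}.
\]
The cell has one function for each variable outside $z$:
\begin{eqnarray}
v'_{c+1,\alpha+1}&=&v_{c+1,\alpha+1}\lor C_{c,\alpha},\label{eq:v}\\
w'_{c,\beta}&=&w_{c,\beta}\lor\big(R_c\land\lnon{z_1}\land\cdots\land\lnon{z_q}\land\lnon{R_{c+1}}\big).\label{eq:w}
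\end{eqnarray}
No variable occurs twice in either formula, and $\lnon{R_{c+1}}$ is an OR of literals. Hence these functions are NC, with tests in the written order.

The functions (\ref{eq:v}) read $m+s+\ell+1$ variables, and the functions (\ref{eq:w}) read $2m+q+1$ variables. Each $v_{c,\alpha}$ is read $m+s+2\ell+2$ times, each $w_{c,\beta}$ is read $m+1$ times, and each $z_j$ is read $s(\ell+1)$ times.

Call a target $(v^*,w^*)$ \emph{ordinary} if all $C_{c,\alpha}(v^*,w^*)$ are 0, and \emph{exceptional} otherwise.

\begin{lemma}\label{lem:cell}
An ordinary target has a preimage with any given $z\neq0$. An exceptional target has a preimage with $z=0$ and with any given values of the parities $\bigoplus_c w_{c,\beta}$, $1\leq\beta\leq\ell$. These preimages can be chosen so that each function of the cell has an assignment that triggers none of its tests and occurs in none of them.
\end{lemma}
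(Proof)
For an ordinary target, take $(v^*,w^*,z)$.

Suppose that $C_{c,\alpha}(v^*,w^*)=1$. Take $v=v^*$ and $z=0$. Then $R_c=1$, and $R_{c'}=0$ for all $c'\neq c$. Keep $w_{c',\beta}=w^*_{c',\beta}$ for $c'\neq c$. Put $w_{c,0}=0$, and choose $w_{c,1},\ldots,w_{c,\ell}$ to give the required parities. All the conjunctions $C$ now vanish, so $v'=v^*$. By (\ref{eq:w}), $w'_{c,\beta}=1=w^*_{c,\beta}$, and $w'_{c',\beta}=w^*_{c',\beta}$ for $c'\neq c$.

For (\ref{eq:v}), the assignment with $v_{c+1,\alpha+1}=0$ and $C_{c,\alpha}=1$ triggers no test. For (\ref{eq:w}), the same holds for the assignment with $w_{c,\beta}=0$, $z=0$ and $R_c=R_{c+1}=1$. Neither occurs in the preimages above.
\qed

\begin{theorem}\label{thm:nc-upper}
For each $k\geq6$,
\[
\gamma(k,k)\leq\frac{1}{\lfloor(k-1)^2/4\rfloor+1}.
\]
In particular, for all sufficiently large $n$, some $n$-node $k$-$k$-NC-BN has a control node set of size at most $4n/(k-1)^2$.
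\end{theorem}
(Proof)
Take one cell with $\ell=0$, $q=1$, $m=\lfloor k/2\rfloor-1$ and $s=\lceil k/2\rceil-1$. Since $m+s+2=k$ and $2m+2\leq k$, all degrees are at most $k$. The cell has $s(m+1)=\lfloor(k-1)^2/4\rfloor$ functions and excess 1. Apply Lemmas \ref{lem:cell} and \ref{lem:pad} and Proposition \ref{prop:static}.
\qed

\begin{example}
For $k=6$, write $w_c$ for $w_{c,0}$. The cell consists of
\begin{eqnarray*}
v'_{11}&=&v_{11}\lor(v_{00}\land v_{01}\land\lnon{v_{10}}\land w_0),\\
v'_{10}&=&v_{10}\lor(v_{00}\land v_{01}\land\lnon{v_{11}}\land w_0),\\
w'_0&=&w_0\lor(v_{00}\land v_{01}\land\lnon z\land(\lnon{v_{10}}\lor\lnon{v_{11}})),
\end{eqnarray*}
and the three functions obtained by exchanging $c=0$ and $c=1$. The target $[v_{00},v_{01},v_{10},v_{11},w_0,w_1]=[1,1,0,0,1,0]$ is exceptional. It is the image of $[1,1,0,0,0,0]$ with $z=0$. The cell gives the fraction $1/7$, already below the value $1/k=1/6$ of \cite{sun25}.
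\end{example}

Next, we derive a general lower bound. We first fix a few variables so that the functions start their lists with distinct variables.

\begin{lemma}\label{lem:normal}
Consider a surjective system of canalyzing functions with excess $\Delta$, and choose a list of tests for each function. For some $\sigma\leq1.71\Delta$, we can fix the values of $\sigma$ variables and delete $2\sigma$ functions, each reading a fixed variable, so that the following hold.
\begin{itemize}
\item[(i)] The remaining functions are jointly surjective on the remaining variables.
\item[(ii)] Let $E$ index the remaining functions whose test variables are all fixed, and let $K$ index the others. After complementing some variables and functions,
\[
f_j=x_j\lor g_j\qquad(j\in K),
\]
where the variables $x_j$ are distinct and $g_j$ does not read $x_j$.
\item[(iii)] The set $Z$ of remaining variables other than the $x_j$ satisfies $|Z|-|E|=\Delta+\sigma\leq2.71\Delta$.
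\end{itemize}
\end{lemma}
(Proof)
At each step we fix one variable, delete one pair of functions, and declare three of the four output patterns of that pair \emph{permitted}. We maintain the following invariant: every input that gives permitted patterns on all deleted pairs lies in the subcube $Q$ defined by the fixed values.

The invariant implies that the remaining functions are jointly surjective on $Q$. In particular, none is constant on $Q$. Hence, in each remaining list, the tests before the first unfixed variable are not triggered on $Q$.

Suppose that two remaining functions $f,f'$ have the same first unfixed test variable $\xi$. On $Q$, let $\xi=a$ force $f=b$, and let $\xi=a'$ force $f'=b'$. The pattern $(\lnon b,\lnon{b'})$ is attained on $Q$, so $a=a'$. Thus every input in $Q$ with $(f,f')\neq(b,b')$ has $\xi=\lnon a$. Fix $\xi=\lnon a$, delete $f$ and $f'$, and permit all patterns except $(b,b')$. The invariant is preserved.

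When no step is possible, (i) and (ii) hold. After $\sigma$ steps, $3^\sigma2^{|J|-2\sigma}$ targets have preimages in a subcube of size $2^{|X|-\sigma}$. Therefore $(3/2)^\sigma\leq2^\Delta$, which gives $\sigma\leq1.71\Delta$. Finally, $|Z|=|X|-\sigma-|K|$ and $|E|=|J|-2\sigma-|K|$, which gives (iii).
\qed

From now on we work with this reduced system. For $j,l\in K$, we say that $j$ reads $l$ if $f_j$ reads $x_l$. Each $j\in K$ reads itself, since $f_j$ is not constant. We call $j\in K$ \emph{near} if $f_j$ reads a variable of $Z$, and \emph{far} otherwise. We say that $j$ \emph{fires} at an input $x$ if $x_j=0$ and $f_j(x)=1$. The inequality
\begin{equation}\label{eq:dom}
x_j\leq f_j(x)\qquad(j\in K)
\end{equation}
will be used repeatedly.

\begin{lemma}\label{lem:descent}
If a far index $j$ fires at $x$, then $j$ reads a near index $l$ with $x_l=1$.
\end{lemma}
(Proof)
For $P\subseteq K$, let ${\bf 1}_P\in\{0,1\}^K$ be its indicator vector. Suppose the lemma fails. Setting to 0 the variables that $j$ does not read, we get a set $P$ of far indices such that a far index $j\notin P$ fires at ${\bf 1}_P$. (The values on $Z$ do not matter.) Choose such a pair $(P,j)$ with $|P|$ minimum.

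Let $x'$ be an input whose outputs on $K$ are ${\bf 1}_P$. By (\ref{eq:dom}), $x'$ equals ${\bf 1}_{P'}$ on $K$ for some $P'\subseteq P$. Since $f_j(x')=0$, we have $P'\neq P$. Any $l\in P\setminus P'$ is far and fires at ${\bf 1}_{P'}$. This contradicts minimality.
\qed

The resulting bound needs neither regularity nor an upper bound on the indegree.

\begin{theorem}\label{thm:nc-lower}
Consider any BN of NC functions with outdegree at most $d$, and let $n'$ be the number of nodes of indegree at least 2. Every control node set $U$ satisfies
\[
|U|\geq\frac{n'}{2.71d^2+1.71d+1}.
\]
In particular, every $k$-$k$-NC-BN with $k\geq2$ needs at least $n/(4k^2)$ control nodes.
\end{theorem}
(Proof)
Apply Lemma \ref{lem:normal} to the system of Proposition \ref{prop:static}, for which $\Delta=|U|$. Call a function \emph{intact} if it reads none of the fixed variables. At most $d\sigma$ functions are not intact.

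An intact function that reads at least two variables has its index $j$ in $K$, and $g_j\not\equiv0$. So $j$ fires at some input. By Lemma \ref{lem:descent}, $j$ reads a near index (itself, if $j$ is near). There are at most $d|Z|$ near indices, and each is read at most $d$ times. Therefore
\begin{equation}\label{eq:count}
n'\leq\Delta+1.71d\Delta+d^2|Z|.
\end{equation}
So far we have used only that the functions are canalyzing. For NC functions, choose lists containing all their variables. A function in $E$ would then be constant, so $E=\emptyset$ and $|Z|\leq2.71\Delta$.
\qed

\section{Boolean networks consisting of $r$-canalyzing functions}
For smaller depth, many functions can share their test variables and be arbitrary otherwise. We use such functions to let a few extra variables serve many cells at once. Each cell reserves the word $z=0$, and the small losses of capacity are paid for jointly. Pooling such losses is a familiar idea in succinct encoding; see, e.g., \cite{dodis10}.

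\begin{theorem}\label{thm:r-upper}
For all $k\geq2$ and $1\leq r\leq k$,
\[
\gamma(k,r)\leq\frac{1600\,r\log^2(2k/r)}{k^3}.
\]
\end{theorem}
(Proof)
By Theorem \ref{thm:nc-upper} for $k\geq6$, and trivially for $k\leq5$, we have $\gamma(k,r)\leq\gamma(k,k)\leq25/k^2$. This suffices if $r>k/64$. So assume $r\leq k/64$, and let
\[
q=\ell=\lceil\log(k/r)\rceil,\qquad m=\lfloor k/4\rfloor,\qquad s=\lfloor k/(4\ell)\rfloor.
\]
As $k\geq64$, we have $\ell\leq k/8$ and $s\geq2$. Take $s$ disjoint cells with these parameters, and mark the variables of cell $i$ by a superscript $i$. Add variables $e=(e_1,\ldots,e_r)$ and $p_1,\ldots,p_{r+1}$.

For $T\subseteq\{1,\ldots,s\}$, let $D_T$ be the set of values of $(z^1,\ldots,z^s,e)$ in which $z^i=0$ exactly for $i\in T$. Since $1-\theta\geq4^{-\theta}$ for $0\leq\theta\leq\frac12$, and $s2^{-\ell}\leq r/4$, we have
\[
|D_T|=2^r(2^\ell-1)^{s-|T|}\geq2^r\,4^{-s2^{-\ell}}\,2^{\ell(s-|T|)}\geq2^{\ell(s-|T|)}.
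\]
So we can fix a map $\phi_T$ from $D_T$ onto the binary arrays indexed by pairs $(i,\beta)$ with $i\notin T$ and $1\leq\beta\leq\ell$. Add the $s\ell$ functions
\[
f_{i,\beta}=p_1\lor\cdots\lor p_{r+1}\lor g_{i,\beta},\qquad
g_{i,\beta}=\begin{cases}\phi_T(z^1,\ldots,z^s,e)_{i,\beta},&i\notin T,\\ \bigoplus_c w^i_{c,\beta},&i\in T,\end{cases}
\]
where $1\leq i\leq s$, $1\leq\beta\leq\ell$, and $T=\{i'\mid z^{i'}=0\}$ is determined by the input.

This system is surjective. Given a target, let $T$ be the set of cells whose part of the target is exceptional. Set all $p_j$ to 0. Choose a point of $D_T$ that gives the required values of $f_{i,\beta}$ for $i\notin T$. Lemma \ref{lem:cell} then supplies a preimage in each cell, and for $i\in T$ it also supplies the required parities.

Each new function reads at most $s\ell+s+2r+1\leq k$ variables, and each cell function reads at most $\max(m+s+\ell+1,2m+\ell+1)\leq k$. The variables $v$, $w$ and $z$ are read at most $m+s+2\ell+2$, $m+2$ and $s(2\ell+1)$ times, respectively, and the added variables at most $s\ell$ times. All these numbers are at most $k$.

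Each $f_{i,\beta}$ has the list of tests on $p_1,\ldots,p_r$. An assignment with $p_1=\cdots=p_r=0$ and $p_{r+1}=1$ triggers none of them and occurs in none of our preimages. Hence Lemma \ref{lem:pad} applies. The excess is $2r+1\leq3r$, and there are at least $s^2m\geq k^3/(512\ell^2)$ variables. The bound follows from $\ell\leq\log(2k/r)$.
\qed

We turn to general lower bounds. For the rest of this section, fix a $(k,r)$-system and put $L=k/r$. Apply Lemma \ref{lem:normal} with lists of length $r$. Each function in $E$ originally read at least $r$ fixed variables, so $|E|\leq k\sigma/r$. Therefore
\begin{equation}\label{eq:Z}
|Z|\leq5L\Delta,\qquad|Z|-|E|\leq2.71\Delta.
\end{equation}

\begin{proposition}\label{prop:r-basic}
For all $k\geq2$ and $1\leq r\leq k$, every $k$-$k$-C$_r$-BN needs at least $rn/(7k^3)$ control nodes.
\end{proposition}
(Proof)
The count leading to (\ref{eq:count}) gives $|X|\leq\Delta+1.71k\Delta+k^2|Z|\leq7k^2L\Delta$. Apply Proposition \ref{prop:static}.
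\qed

It remains to show that the squared logarithm in Theorem \ref{thm:r-upper} is necessary. For this we use the second inequality in (\ref{eq:Z}): although $Z$ may be large, all but $2.71\Delta$ of its bits are needed to produce the outputs in $E$.

Fix an integer $h\geq1$. Call $j\in K$ \emph{wide} if $f_j$ reads more than $h$ variables of $Z$, and \emph{narrow} otherwise. Thus wide indices are near, and far indices are narrow. Call $i\in K$ \emph{light} if it is intact and far, and reads at most $h$ wide indices and at most $h^2$ near indices. Let $M$ be the number of light indices. We will show that too many light indices would together waste more than the available bits.

For each light $i$, choose a set $P_i\subseteq K\setminus\{i\}$ of indices read by $i$ such that $i$ fires at ${\bf 1}_{P_i}$. We call $P_i$ a \emph{block}. Let $A_i$ be the set of near indices in $P_i$, and let $Y_i$ be the set of variables of $Z$ read by the narrow indices in $P_i$. Then
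\[
|P_i|\leq k,\qquad|A_i|\leq h^2,\qquad|Y_i|\leq h^3,
\]
and each index lies in at most $k$ blocks. Put $\tau=\lceil\log k\rceil$. We first select blocks that interact only weakly, using the standard deletion method \cite{alon}.

\begin{lemma}\label{lem:sample}
There is a set $I$ of at least $M/(48h^3k^2)$ light indices such that, for all distinct $i,i'\in I$,
\begin{itemize}
\item[(a)] $i$ reads no index of $P_{i'}$;
\item[(b)] no index of $P_i$ reads an index of $A_{i'}$;
\item[(c)] $Y_i\cap Y_{i'}=\emptyset$;
\end{itemize}
and, for each $i\in I$,
\begin{itemize}
\item[(d)] each $l\in P_i$ reads indices from fewer than $\tau$ of the blocks $P_{i'}$ with $i'\in I\setminus\{i\}$.
\end{itemize}
\end{lemma}
(Proof)
For a fixed $i$, at most $k^2$ light indices $i'$ violate (a), and at most $h^3k^2$ violate (c). For a fixed $i'$, at most $h^2k^2$ light indices $i$ violate (b). Hence at most $3h^3k^2M$ ordered pairs violate (a), (b) or (c).

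Select each light index independently with probability $\rho=1/(24h^3k^2)$. The expected number of selected violating pairs is at most $M\rho/8$. Each index reads from at most $k^2$ blocks. So, given that $i$ is selected, it violates (d) with probability at most $k(k^2\rho)^\tau\leq k\,24^{-\tau}\leq1/12$.

Delete one member of each violating pair and every index violating (d). The expected number of indices left is at least $M\rho(1-\frac18-\frac1{12})\geq M\rho/2$.
\qed

From now on, only the blocks $P_i$ with $i\in I$ are considered. By (a), they are pairwise disjoint and contain no member of $I$.

\begin{lemma}\label{lem:light}
$M\leq96\,h^3\,4^h\,k^2\tau\Delta$.
\end{lemma}
(Proof)
We prescribe values $y_l$, $l\in K$, by the following procedure. At any moment, an input $x$ is \emph{admissible} if $x_l=y_l$ for every $l$ whose value has been prescribed so far.
\begin{description}
\item[STEP 1] Prescribe $y_l=0$ for all $l$ outside the blocks. Declare all blocks \emph{open}. Repeat STEPS 2--4 while an open block exists.
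\item[STEP 2] Take an open block $P_i$. Consider the pairs $(l,x)$ such that $l\in P_i\cup\{i\}$ is narrow, $x$ is admissible, and $l$ fires at $x$. Choose such a pair $(l_i,x^i)$ for which $x^i$ has the fewest ones on the narrow part of $P_i$.
\item[STEP 3] Prescribe $y=x^i$ on the narrow part of $P_i$, and declare $P_i$ \emph{settled}.
\item[STEP 4] For each open block $P_{i'}$ from which $l_i$ reads, prescribe $y=0$ on $A_{i'}$ and $y=x^i$ on $P_{i'}\setminus A_{i'}$. Declare $P_{i'}$ \emph{muted}.
\end{description}
A pair exists in STEP 2. Indeed, by (a), $i$ fires at any admissible input that equals 1 on $P_i$. By (a) and (d), each round closes at most $\tau$ blocks. So the number $N$ of settled blocks satisfies $N\geq|I|/\tau$.

Let $H$ be the set of wide indices in settled blocks. At the end, $y$ is prescribed exactly on $K\setminus H$, and $y_{l_i}=0$ for every settled block $P_i$.

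\medskip\noindent
{\bf Claim 1.} \emph{If $f_l(x)=y_l$ for all $l\in K\setminus H$, then $x_l=y_l$ for all $l\in K\setminus H$.}

By (\ref{eq:dom}), $x\leq y$ on $K\setminus H$. In particular, $x_l=0$ for all $l$ outside the blocks. If $x_l\neq y_l$, then $y_l=1$ and $l$ fires at $x$.

Suppose that such an $l$ lies in a muted block $P_i$. Then $l$ is far, because $y=0$ on $A_i$. By Lemma \ref{lem:descent}, $l$ reads a near index at which $x$ equals 1. This index lies in some block, and by (b) it lies in $A_i$. This is impossible, since $x\leq y=0$ on $A_i$. Hence $x=y$ on all muted blocks.

If the claim fails, let $P_i$ be the earliest settled block containing such an $l$. Then $x$ was admissible when $P_i$ was taken in STEP 2, so $(l,x)$ was one of the pairs considered. On the narrow part of $P_i$ we have $x\leq y=x^i$, with strict inequality at $l$. This contradicts the choice of $(l_i,x^i)$.

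\medskip\noindent
{\bf Claim 2.} \emph{For each settled block $P_i$, let $F_i$ be obtained from $f_{l_i}$ by substituting $x_l=y_l$ for all $l\in K\setminus H$. Then $F_i\not\equiv0$, each $F_i$ reads at most $2h$ variables, and different $F_i$ read disjoint sets of variables.}

By (a) and (b), every index of another block that is read by $l_i$ is far. So $F_i$ reads only variables indexed by $H\cap P_i$, of which there are at most $h$, and at most $h$ variables of $Y_i$. Disjointness follows from (c) and the disjointness of the blocks.

Since $f_{l_i}(x^i)=1$, it remains to check that $x^i_l=y_l$ for each $l\in K\setminus H$ read by $l_i$. If $l\in P_i$, this holds by STEP 3. If $l$ lies outside the blocks or in a block closed earlier, then $y_l$ was already prescribed when the admissible input $x^i$ was chosen. (In the latter case we use that $l$ is far.) If $l$ lies in another block that was still open, it holds by STEP 4. This proves Claim 2.

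\medskip
There are $2^{|H|+|E|}$ targets that agree with $y$ on $K\setminus H$, and each has a preimage. By Claim 1, such a preimage equals $y$ on $K\setminus H$. It therefore satisfies $F_i=y_{l_i}=0$ for every settled block. By Claim 2, these $N$ conditions involve disjoint sets of variables, and each excludes at least a fraction $4^{-h}$ of the assignments. We now compare the numbers of targets and possible preimages, as in the proof of \cite[Theorem 5.7]{fok26}:
\[
2^{|H|+|E|}\leq2^{|H|+|Z|}(1-4^{-h})^N.
\]
By (\ref{eq:Z}), $N\leq4^h(|Z|-|E|)\ln2\leq2\cdot4^h\Delta$. Finally, $M\leq48h^3k^2|I|\leq48h^3k^2\tau N$.
\qed

\begin{theorem}\label{thm:r-lower}
There is an absolute constant $c>0$ such that, for all $k\geq2$ and $1\leq r\leq k/\log^2k$, every control node set of every $n$-node $k$-$k$-C$_r$-BN has size at least
\[
\frac{c\,r\log^2(2k/r)}{k^3}\,n.
\]
\end{theorem}
(Proof)
Let $h=\lfloor\frac18\log L\rfloor$. If $h=0$, then $\log(2L)<9$ and Proposition \ref{prop:r-basic} suffices. So assume $h\geq1$. Then $\log(2L)\leq17h$ and $h^2\leq k$.

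There are at most $k|Z|$ near indices and at most $k|Z|/h$ wide indices. Hence at most $k^2|Z|/h^2$ functions read more than $h^2$ near indices, and at most $k^2|Z|/h^2$ functions read more than $h$ wide indices. Every function of the original system is of one of these two kinds, or is not intact, or is near, or is light. By (\ref{eq:Z}),
\[
|X|=\Delta+|J|\leq\Delta+1.71k\Delta+k|Z|+\frac{2k^2|Z|}{h^2}+M\leq\frac{20k^2L\Delta}{h^2}+M.
\]
The assumption on $r$ gives $\tau\leq2\log k\leq2L^{1/2}$. We also have $4^h\leq L^{1/4}$ and $h^5\leq4\cdot4^h\leq4L^{1/4}$. So Lemma \ref{lem:light} gives $M\leq768k^2L\Delta/h^2$. Therefore
\[
\frac{\Delta}{|X|}\geq\frac{h^2}{788k^2L}\geq\frac{r\log^2(2k/r)}{788\cdot17^2\,k^3},
\]
and Proposition \ref{prop:static} completes the proof.
\qed

\begin{remark}
The lower bounds use controllability only through the fact that every state has a predecessor. They also put no condition on the type of the functions assigned to the control nodes.
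\end{remark}

\section{Conclusion}\label{sec:conclusion}
We have studied the limiting best case fraction $\gamma(k,r)$ of control nodes in BNs with indegree and outdegree $k$ and canalyzing depth at least $r$. The results can be read as follows, with all implied constants absolute.
\begin{itemize}
\item By Theorems \ref{thm:nc-upper} and \ref{thm:nc-lower}, $\gamma(k,k)=\Theta(1/k^2)$ for NC functions. The two bounds differ by a factor less than 11 for large $k$. The construction improves on the fraction $1/k$ of \cite{sun25} for every $k\geq6$.
\item By Theorems \ref{thm:r-upper} and \ref{thm:r-lower}, $\gamma(k,1)=\Theta(\log^2k/k^3)$ for canalyzing functions. Requiring nested canalization thus raises the best case cost by a factor of order $k/\log^2k$. In both classes the cost is linear in $n$, unlike for XOR functions \cite{fok25}.
\item More generally, $\gamma(k,r)=\Theta(r\log^2(2k/r)/k^3)$ for $r\leq k/\log^2k$. For larger $r$, Proposition \ref{prop:r-basic} and Theorem \ref{thm:r-upper} differ by a factor $O(\log^2(2k/r))$. This factor is $O((\log\log k)^2)$, and it is bounded when $k/r$ is bounded.
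\end{itemize}

Two questions remain. We have not determined the exact order when $k/r$ tends to infinity but stays below $\log^2k$; removing the factor $\tau$ from Lemma \ref{lem:light} would settle this range. We also do not know whether $k^2\gamma(k,k)$ converges as $k\to\infty$. If it does, the limit lies between $1/2.71$ and $4$.

\begin{thebibliography}{99}
\bibitem{alon} N. Alon and J. H. Spencer, \emph{The Probabilistic Method}, 4th ed., Wiley, 2016.
\bibitem{dodis10} Y. Dodis, M. P\u{a}tra\c{s}cu and M. Thorup, Changing base without losing space, \emph{Proc.\ 42nd ACM Symposium on Theory of Computing}, 593--602, 2010.
\bibitem{fok25} C. H. Fok, L. Sun, T. Akutsu and W.-K. Ching, On the number of control nodes of threshold and XOR Boolean networks, arXiv:2509.16077, 2025.
\bibitem{fok26} C. H. Fok, C.-W. Wong and W.-K. Ching, On the minimal controllability of Boolean networks with $k$-regular dependency graphs, arXiv:2611.08101, 2026.
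\bibitem{harris02} S. E. Harris, B. K. Sawhill, A. Wuensche and S. Kauffman, A model of transcriptional regulatory networks based on biases in the observed regulation rules, \emph{Complexity}, 7(4):23--40, 2002.
\bibitem{he16} Q. He and M. Macauley, Stratification and enumeration of Boolean functions by canalizing depth, \emph{Physica D}, 314:1--8, 2016.
\bibitem{kadelka} C. Kadelka et al., A meta-analysis of Boolean network models reveals design principles of gene regulatory networks, arXiv:2009.01216.
\bibitem{kauffman69} S. A. Kauffman, Metabolic stability and epigenesis in randomly constructed genetic nets, \emph{Journal of Theoretical Biology}, 22:437--467, 1969.
\bibitem{kauffman03} S. Kauffman, C. Peterson, B. Samuelsson and C. Troein, Random Boolean network models and the yeast transcriptional network, \emph{Proceedings of the National Academy of Sciences}, 100:14796--14799, 2003.
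\bibitem{layne12} L. Layne, E. Dimitrova and M. Macauley, Nested canalyzing depth and network stability, \emph{Bulletin of Mathematical Biology}, 74:422--433, 2012.
\bibitem{sun24} L. Sun, W.-K. Ching and T. Akutsu, On the number of observation nodes in Boolean networks, arXiv:2407.18560, 2024.
\bibitem{sun25} L. Sun, W.-K. Ching and T. Akutsu, On the number of control nodes in Boolean networks with degree constraints, arXiv:2502.03839, 2025.
\bibitem{weiss18} E. Weiss, M. Margaliot and G. Even, Minimal controllability of conjunctive Boolean networks is NP-complete, \emph{Automatica}, 92:56--62, 2018.
\end{thebibliography}

\end{document}
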